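# Number of qualitative questions needed in the Ranked Nodes Method: a parity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many questions about the most probable states of a child node are needed to predict those states, within a tolerance $\varepsilon$, in every row of a table generated with the ranked nodes method. For a weighted mean of $n$ parents on a common odd-point scale, $O(n\log(1/\varepsilon)+\varepsilon^{-5})$ questions about the two most probable states suffice. This bound is optimal apart from the exponent 5. If the scale has an even number of points, or if only the most probable state is asked, $\exp(\Omega(\min\{n,1/\varepsilon\}))$ questions are necessary. The dichotomy is extended to nodes with different numbers of states. For all but countably many variances, the weighted minimum and maximum require exponentially many questions on every common scale.

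## 1. Introduction

A Bayesian network describes a joint probability distribution by means of a directed acyclic graph and one conditional probability table (CPT) for each node [1]. The CPT of a child node has a row for every scenario, i.e., for every combination of states of its parent nodes. With $n$ parents of $m$ states, there are $m^n$ rows. When data are scarce, the table must come from a domain expert, who can be asked about only a few of the rows.

The ranked nodes method (RNM) of Fenton *et al.* [2] generates the CPT of an ordinal node from a weight expression, weights, and a variance parameter. The available expressions are WMEAN, WMIN, WMAX, and MIXMINMAX. The theoretical basis of the method is examined in [3]. As the parameters have no immediate meaning to an expert, it is desirable to infer them from simple qualitative statements.

Laitila and Virtanen [4] analyze one such statement, the *mode pair*, which names the two most probable states of the child. They relate the mode pairs of certain extreme scenarios to individual weights. They also observe that the critical values at which two states become equally probable are slightly displaced from their natural positions, except at the center of the scale. In [5], they develop an elicitation framework based on mode pairs. Modes expected by experts are used for validating RNM models in [6]. No result appears to be known on how many such statements are needed to determine the rest of the table.

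Related questions have been studied for comparisons of subsets under unknown additive weights [7]. There, exact determination of the order can take exponentially many comparisons, since its region of weights can have a Fibonacci number of facets [8]. Kane *et al.* [9] label any set of bounded integer vectors with few sign queries, provided that differences of the vectors may be queried. Cohen-Addad *et al.* [10] optimize with comparisons of feasible solutions. Such queries are not directly available in RNM, because the difference of two scenarios need not be a scenario.

This paper determines when qualitative elicitation of a whole RNM table can be done with polynomially many questions. RNM is described in Section 2. Section 3 states the main result, a dichotomy for WMEAN governed by the parity of the numbers of states and by the type of question. Section 4 presents the elicitation procedure for the favorable case. When no single parent has a large weight, the procedure also recovers the numerical probabilities. Section 5 proves the lower bounds, in which the small displacement observed in [4] turns out to be decisive. Section 6 treats the other three weight expressions, and Section 7 concludes.

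## 2. Ranked Nodes Method

Let parent $i$ have $m_i\ge2$ states and let the child have $q\ge 2$ states. All these numbers are at most $M$. The unit scale of RNM is shifted to $[-\frac12,\frac12]$, and the states of each node divide it into intervals of equal length. A scenario is identified with the vector $y$ of the midpoints of the parents' state intervals. The midpoint of state $a$ of the child is $\gamma_a=(2a-1-q)/(2q)$. The *mirror* of $a$ is $\bar a=q+1-a$, and $a$ is *central* if $\gamma_a=0$.

Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ uniform on $s\ge2$ equidistant points of $[-\frac1{2m_i},\frac1{2m_i}]$ that include the endpoints. The limit $s=\infty$, in which $\xi_i$ is uniform on the interval, is allowed. Put $z_i=y_i+\xi_i$ and $\bar z=\frac1n\sum_i z_i$. The weight expressions define a random variable $\mu$ by

$$
\begin{aligned}
\text{WMEAN:}\quad &\mu=w\cdot z, && w_i\ge0,\ \textstyle\sum_i w_i=1,\\
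\text{WMIN:}\quad &\mu=\bar z-\max_i\alpha_i(\bar z-z_i), && \alpha_i\in[0,1),\\
\text{WMAX:}\quad &\mu=\bar z+\max_i\alpha_i(z_i-\bar z), && \alpha_i\in[0,1),\\
\text{MIXMINMAX:}\quad &\mu=\alpha\min_i z_i+(1-\alpha)\max_i z_i, && \alpha\in[0,1].
\end{aligned}
$$

For WMIN and WMAX, the customary weights $w_i\ge1$ correspond to $\alpha_i=(w_i-1)/(w_i+n-1)$, as in [4].

Let $\varphi$ be the density of $N(0,\sigma^2)$, and define

$$
p(t)=\int_{-1/(2q)}^{1/(2q)}\varphi(x-t)\,dx,\qquad A(t)=\int_{-1/2}^{1/2}\varphi(x-t)\,dx .
$$

Both functions are smooth and even, and their derivatives are negative on $(0,\infty)$. The entries of the CPT are

$$
P_a(y)=E\,g_a(\mu),\qquad g_a(t)=\frac{p(t-\gamma_a)}{A(t)} .
$$

Let $Z_t$ follow $N(t,\sigma^2)$ truncated to $[-\frac12,\frac12]$. Differentiation shows that $\sigma^2g_a'(t)$ is the covariance of $Z_t$ and the indicator of state $a$. Both variables have a range of length one. Hence,

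$$
|g_a'(t)|\le\frac1{4\sigma^2}. \tag{1}
$$

The effect of the truncation is measured by

$$
\kappa(t)=\frac{A'(t)}{A(t)}=\frac{EZ_t-t}{\sigma^2}, \tag{2}
$$

which vanishes only at $t=0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $M$, $s$, and $\sigma$ and may change between occurrences. The $O$-notation and the phrases "sufficiently small" and "sufficiently large" have the same dependence.

## 3. Number of questions needed with WMEAN

Fix $r\in\{1,\dots,q\}$. A list $(a_1,\dots,a_r)$ of distinct child states is *$\varepsilon$-correct* for $y$ if

$$
P_{a_j}(y)\ge P_b(y)-\varepsilon\qquad\text{for all } j \text{ and all } b\notin\{a_1,\dots,a_{j-1}\}.
$$

The expert holds an RNM table with unknown weights. A *question* presents a scenario, and the expert returns a $0$-correct list. Thus, $r=1$ asks for the mode, $r=2$ for the mode pair, and $r=q$ for a full ranking.

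An elicitation procedure may be adaptive and randomized. It *succeeds* if its output assigns an $\varepsilon$-correct list to every scenario. Let $Q$ be the least number of questions with which some procedure succeeds with probability at least $2/3$, for all weights and all ways of breaking ties.

A setting is called *balanced* if

- every parent has an odd number of states, and
- $r\ge2$ or $q$ is even.

The first requirement gives each parent a neutral state $y_i=0$. The second ensures that every answer contains a noncentral state. The upper bound also uses the condition

$$
s=\infty\quad\text{or}\quad q\le\min_i m_i, \tag{3}
$$

which holds whenever all nodes have equally many states.

**Theorem 1.** *Let the weight expression be WMEAN, let $\varepsilon$ be sufficiently small, and let $n\ge\log(1/\varepsilon)$.*

*(i) If the setting is balanced and (3) holds, then*

$$
c\left(n\log\tfrac1\varepsilon+\varepsilon^{-c}\right)\le Q\le C\left(n\log\tfrac1\varepsilon+\varepsilon^{-5}\right).
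$$

*(ii) If the setting is not balanced, then*

$$
Q\ge\exp\left(c\min\{n,1/\varepsilon\}\right).
$$

*The bound in (ii) holds even if only the mode of each row has to be predicted.*

On a common five-point scale, for example, mode pair questions determine the modes of all $5^n$ rows at polynomial cost, whereas mode questions do not. On a four-point scale, even full rankings do not suffice. A single binary parent among five-point parents likewise makes the cost exponential. For $n\le1/\varepsilon$, the bound in (ii) is a fixed positive power of the total number of rows.

## 4. Elicitation procedure for balanced settings

The following proposition gives the upper bound of Theorem 1.

**Proposition 1.** *Consider WMEAN in a balanced setting satisfying (3), and let $0<\delta\le\frac12$. A deterministic procedure asks at most $C(n\log(1/\delta)+\delta^{-5})$ questions and produces the following.*

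*(a) A map that takes every scenario $y$ to an asked scenario $\hat y$ with $|w\cdot(y-\hat y)|\le3\delta$. The answer for $\hat y$ is $\frac{3\delta}{2\sigma^2}$-correct for $y$.*

*(b) A weight vector $w'$ with $\|w-w'\|_1\le12\|w\|_\infty+36\delta$. The tables generated with $w$ and $w'$ differ by at most $\|w-w'\|_1/(8\sigma^2)$ in every entry.*

The questions do not depend on $\sigma$ or $s$. The map in (a) is constructed and evaluated with polynomially many operations on real numbers, and $w'$ is found by linear programming. Part (a) holds even when the answers cannot identify the weights.

The procedure uses Birgé's geometric grouping of a monotone sequence [11], the list trimming of knapsack approximation schemes [12], and shallow ellipsoid cuts [13]. The rule of asking only along wide directions of an ellipsoid appears in [14]. Four lemmas precede the proof.

**Lemma 1.** *Under the assumptions of Proposition 1, the answer for $y$ yields a sign $\zeta\in\{-1,1\}$ with $\zeta\,w\cdot y\ge0$.*

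*Proof.* Put $t=w\cdot y$, and let $\gamma=\gamma_a>0$. The function

$$
G(x)=\frac{p(x-\gamma)-p(x+\gamma)}{A(x)}
$$

is odd and is positive for $x>0$. Moreover, $P_a(y)-P_{\bar a}(y)=E\,G(t+w\cdot\xi)$. This expectation is odd in $t$. It is next shown to be positive for $t>0$.

Let $s=\infty$. By Wintner's theorem, a convolution of symmetric unimodal distributions is symmetric and unimodal [15]. Thus, the density $f$ of $w\cdot\xi$ is even and nonincreasing on $[0,\infty)$. The expectation equals

$$
\int_0^\infty G(x)\,[f(x-t)-f(x+t)]\,dx .
$$

The bracket is nonnegative and has integral $\Pr(|w\cdot\xi|<t)>0$, which gives the claim.

Let $s$ be finite. By (3), $\psi=|w\cdot\xi|\le 1/(2q)\le\gamma$. The expectation is $\frac12E[G(t+\psi)+G(t-\psi)]$. The sum in brackets is positive if $\psi\le t$. If $t<\psi$, then $|\psi+t-\gamma|\le|\psi-t-\gamma|$, and so

$$
p(\psi+t-\gamma)\ge p(\psi-t-\gamma),\quad p(\psi+t+\gamma)<p(\psi-t+\gamma),\quad A(\psi+t)<A(\psi-t).
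$$

Hence $G(\psi+t)>G(\psi-t)$, and the sum is again positive.

Finally, let $a$ be the first noncentral state of the answer. Its mirror does not precede it, so $P_a(y)\ge P_{\bar a}(y)$. Therefore, $\zeta=\operatorname{sgn}\gamma_a$ has the stated property. ∎

Write $m_i=2h_i+1$, $y_i=v_i/m_i$, and $x_i=w_i/m_i$. Scenarios are now the integer vectors $v$ with $|v_i|\le h_i$, and

$$
w\cdot y=x\cdot v,\qquad \sum_i h_ix_i\le\tfrac12 .
$$

By Lemma 1, a question on $v$ returns $\zeta$ with $\zeta\,x\cdot v\ge0$. It is then called a *sign question*.

**Lemma 2.** *With $Cn\log(1/\delta)$ sign questions, the parents can be divided into $d\le C\delta^{-1}\log(2n)$ blocks with the following properties. The parents of a block have equally many states. From any scenario $v$, one can compute a scenario $v'$ that is constant on each block and satisfies $|x\cdot(v-v')|\le\delta$.*

*Proof.* Put $\ell=\lceil2/\delta\rceil$, and treat separately each class of parents with a common value $h_i=h$. Two of them are compared by setting their coordinates to $1$ and $-1$ and all others to $0$. No comparison implied by earlier answers is asked. Thereby, the answers agree with one nonincreasing ordering $x_1\ge x_2\ge\cdots$ of the class, even if there are ties.

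Make the first $2\ell$ positions singleton blocks. For $j\ge1$, cut the positions in $(2^j\ell,2^{j+1}\ell]$ into consecutive blocks of nominal size $2^j$, stopping at the end of the class. This gives the stated number of blocks.

An element of any given rank can be found with linearly many comparisons [16]. The ranges are split off from the last to the first at a total cost $O(n)$. Recursive halving splits them into blocks at a total cost $O(n\log\ell)$. The order inside a block is not determined.

Let $D_k=\sum_{i\le k}(v_i-v_i')$. On singleton blocks of the first $2\ell$ positions, put $v_i'=v_i$. Process the other blocks in order. For a block, let $S$ be the preceding value of $D_k$ plus the sum of $v$ over the block. Put $v'=h$ on the block if $S\ge0$, and $v'=-h$ otherwise.

By induction, $|D_k|\le h2^j$ immediately before and after a block of nominal size $2^j$. Inside the block, therefore, $|D_k|\le3h2^j\le3hk/\ell$. With the sequence $x_k$ continued by zeros, summation by parts gives

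$$
\Big|\sum_kx_k(v_k-v_k')\Big|=\Big|\sum_k(x_k-x_{k+1})D_k\Big|\le\frac{3h}{\ell}\sum_kx_k .
$$

The sum of these bounds over the classes is at most $3/(2\ell)\le\delta$. ∎

A block can now be treated as a single parent whose coefficient is the sum of the coefficients of its members. The next lemma compresses the nonnegative scenarios. They have the useful property that the difference of any two of them is a scenario.

**Lemma 3.** *Let $x\in[0,\infty)^d$ satisfy $\sum_jh_jx_j\le\frac12$, and let $U=\prod_j\{0,\dots,h_j\}$. With $Cd^2\log(2d/\delta)$ sign questions, one can construct a set $R\subseteq U$ with $|R|\le20d/\delta$ and a map $\pi:U\to R$ such that $|x\cdot(v-\pi(v))|\le\delta$ for all $v\in U$.*

*Proof.* Put

$$
\eta_1=\dots=\eta_d=\frac{\delta}{18d^2},\qquad \eta_{d+1}=\frac{\delta}{18d},\qquad \eta_0=\frac{\eta_1}{dM}.
$$

Every point $x'$ of the cube $\mathcal K=x+[-\eta_0,\eta_0]^d$ satisfies $\sum_jh_j|x_j'|\le1$. It also satisfies $|(x'-x)\cdot b|\le\eta_1$ for every scenario $b$. The procedure maintains an ellipsoid $\mathcal E\supseteq\mathcal K$, initially the unit ball. Let $\hat x$ be its center, and write $\|b\|_{\mathcal E}=\max_{x'\in\mathcal E}(x'-\hat x)\cdot b$.

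*Cuts.* Suppose that a vector $b\neq0$ is known to satisfy

$$
(x'-\hat x)\cdot b\ge-\frac{\|b\|_{\mathcal E}}{4d}\qquad\text{for all }x'\in\mathcal K. \tag{4}
$$

In suitable affine coordinates, the points of $\mathcal K$ then satisfy $|z|^2\le1$ and $(z_1+\frac1{4d})(z_1-1)\le0$. Adding $\frac1{2d}$ times the second inequality to the first and completing the square gives

$$
\left(1+\tfrac1{2d}\right)(z_1-z_*)^2+\sum_{j\ge2}z_j^2\le1+\tfrac{3}{16d^2}
$$

for an explicit number $z_*$. Replace $\mathcal E$ by this ellipsoid. The squared ratio of the volumes is

$$
\left(1+\tfrac3{16d^2}\right)^d\Big/\left(1+\tfrac1{2d}\right)\le e^{-3/(16d)}.
$$

Since $\mathcal E$ always contains $\mathcal K$, at most $11d^2\log(1/\eta_0)$ cuts can occur.

*One round.* If $\sum_jh_j|\hat x_j|>1$, then (4) holds with $b_j=-h_j\operatorname{sgn}\hat x_j$. A cut is made without a question, and a new round begins.

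Otherwise, construct sets $R_0=\{0\},R_1,\dots,R_{d+1}\subseteq U$ as follows. At level $j\le d$, the candidates are the vectors of $R_{j-1}$ with coordinate $j$ set to each of $0,\dots,h_j$. At level $d+1$, the candidates are the vectors of $R_d$. Group the candidates $v$ by the integer $\lfloor\hat x\cdot v/\eta_j\rfloor$, and let $R_j$ contain one representative of each group. As $\hat x\cdot v$ ranges over an interval of length at most one, $|R_j|\le1/\eta_j+2$.

Call a candidate minus its representative a *link*. A link $b$ of level $j$ is a scenario, and $|\hat x\cdot b|\le\eta_j$. If some link has $\|b\|_{\mathcal E}>8d\eta_j$, ask the sign question on it. With the answer $\zeta$,

$$
\zeta\,(x'-\hat x)\cdot b\ge-\eta_1-\eta_j>-\frac{\|b\|_{\mathcal E}}{4d}\qquad\text{for all }x'\in\mathcal K .
$$

Thus, (4) holds for $\zeta b$. A cut is made, and a new round begins. If there is no such link, stop and put $R=R_{d+1}$.

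*The map.* At termination, every link of level $j$ satisfies $|x\cdot b|\le9d\eta_j$, because $x\in\mathcal E$. Given $v\in U$, start from $0$ and insert the coordinates of $v$ one at a time, passing to the representative after each insertion. Let $\pi(v)$ be the representative of the result at level $d+1$. Then $v-\pi(v)$ is a sum of one link from each level, whence

$$
|x\cdot(v-\pi(v))|\le9d\,(d\eta_1+\eta_{d+1})=\delta .
$$

Every question causes a cut, which bounds the number of questions. ∎

**Lemma 4.** *Let all $m_i$ be odd, let $w,w'$ be weight vectors, and put $D=\|w-w'\|_1$. Some scenario $y$ satisfies $w\cdot y\ge D/12-\|w\|_\infty$ and $w'\cdot y\le-D/12$.*

*Proof.* Let $e_i=\operatorname{sgn}(w_i-w_i')$ and $y_i^\circ=\frac16\left(e_i-\frac12(w+w')\cdot e\right)$. Then $w\cdot y^\circ=D/12$ and $w'\cdot y^\circ=-D/12$. Since $|y_i^\circ|\le\frac13$, the point $y^\circ$ lies in the box $\prod_i[-h_i/m_i,h_i/m_i]$.

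Minimize $w'\cdot y$ over this box subject to $w\cdot y=D/12$. An optimal vertex has at most one coordinate that is not at an endpoint. Lowering that coordinate to its minimum gives a scenario. This does not increase $w'\cdot y$, and it decreases $w\cdot y$ by at most $\|w\|_\infty$. ∎

**Proof of Proposition 1.** Apply Lemma 2, apply Lemma 3 to the blocks, and finally ask about all scenarios in $R-R$. The last two stages take at most

$$
C\left(d^2\log(2d/\delta)+d^2/\delta^2\right)\le C\delta^{-4}\log^3(2n)\le C(n+\delta^{-5})
$$

questions, where the last step follows from Young's inequality.

Given a scenario $v$, form $v'$ by Lemma 2 and split it into positive and negative parts, $v'=v^+-v^-$. Let $\hat y$ correspond to $\pi(v^+)-\pi(v^-)\in R-R$. Then $|w\cdot(y-\hat y)|\le3\delta$. By (1), the rows of $y$ and $\hat y$ differ by at most $3\delta/(4\sigma^2)$ in each entry. This proves (a).

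For (b), choose any weight vector $w'$ that satisfies all recorded inequalities $\zeta\,w'\cdot y\ge0$. Lemmas 2 and 3 use only these inequalities, so $|w'\cdot(y-\hat y)|\le3\delta$ holds for every $y$ as well. If $\|w-w'\|_1>12\|w\|_\infty+36\delta$, Lemma 4 gives a scenario with $w\cdot\hat y>0>w'\cdot\hat y$. This is impossible because $\hat y$ was asked. The bound on the entries follows from (1) and $|z_i|\le\frac12$. ∎

Taking $\delta=\min\{1,\sigma^2\}\,\varepsilon/2$ proves the upper bound in Theorem 1(i).

## 5. Lower bounds for WMEAN

This section proves the remaining claims of Theorem 1. Nearly equal weights have earlier been used to hide information from threshold and comparison queries [17], [18]. In RNM, an answer can involve many thresholds, and the thresholds themselves move with the weights. The first lemma locates them, and the second isolates the hiding argument.

For child states $a<b$, put

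$$
t_{ab}=\frac{\gamma_a+\gamma_b}2,\qquad F_{ab}=g_b-g_a .
$$

The numerator $p(t-\gamma_b)-p(t-\gamma_a)$ of $F_{ab}$ has the sign of $t-t_{ab}$. It is odd about $t_{ab}$ and has a positive derivative there. Consequently,

$$
F_{ab}(t_{ab})=0,\qquad F_{ab}'(t_{ab})>0,\qquad F_{ab}''(t_{ab})=-2\kappa(t_{ab})F_{ab}'(t_{ab}). \tag{5}
$$

Let $V=\operatorname{Var}(w\cdot\xi)$, and note that $V\le\|w\|_\infty$.

**Lemma 5.** *If $V$ is sufficiently small, there are numbers*

$$
\tau_{ab}=t_{ab}+\kappa(t_{ab})V+O(V^2)
$$

*such that $P_b(y)-P_a(y)$ has the sign of $w\cdot y-\tau_{ab}$ and absolute value at least $c|w\cdot y-\tau_{ab}|$. If $t_{ab}=0$, then $\tau_{ab}=0$.*

*Proof.* Write $F=F_{ab}$ and $\bar F(t)=E\,F(t+w\cdot\xi)$, so that $P_b(y)-P_a(y)=\bar F(w\cdot y)$. Since $\xi_i^2\le1/(4m_i^2)\le3E\xi_i^2$, one has $E\xi_i^4\le3(E\xi_i^2)^2$ and hence $E(w\cdot\xi)^4\le3V^2$. The odd moments vanish. Therefore, uniformly on $[-\frac12,\frac12]$,

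$$
\bar F=F+\tfrac12VF''+O(V^2),\qquad \bar F'=F'+O(V). \tag{6}
$$

For small $V$, it follows that $\bar F'\ge c$ on a fixed neighborhood of $t_{ab}$. Outside that neighborhood, $\bar F$ has the sign of $F$ and $|\bar F|\ge c$. Thus, $\bar F$ has a unique zero $\tau_{ab}$, and the sign and size claims hold. By (6), $\tau_{ab}-t_{ab}=O(V)$. Expanding (6) about $t_{ab}$ and using (5) gives the formula for $\tau_{ab}$. If $t_{ab}=0$, then $\bar F$ is odd. ∎

**Lemma 6.** *Let tables be indexed by $u\in\{-1,1\}^k$, and let the expert break ties by a fixed order of the states. Suppose that*

*(a) every scenario has a default answer, which is given for all but a fraction $Ce^{-ck}$ of the indices $u$, and*

*(b) for every $u$, no output is $\varepsilon$-correct in all scenarios for both $u$ and $-u$.*

*Then $Q\ge e^{ck}/(6C)$.*

*Proof.* Draw $u$ uniformly and fix the random choices of the procedure. Consider the run in which every answer is the default. The actual run departs from it with probability at most $QCe^{-ck}$. By (b), its output is correct for at most half of the indices. Averaging over the random choices gives $\frac23\le\frac12+QCe^{-ck}$. ∎

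Condition (a) is verified below with Hoeffding's inequality [19], which for independent uniform signs reads

$$
\Pr\Big(\Big|\sum_j u_jb_j\Big|\ge t\Big)\le2\exp\Big(-t^2\Big/\Big(2\sum_j b_j^2\Big)\Big).
$$

### 5.1. Base weights that avoid all noncentral thresholds

Let $k$ be sufficiently large and $n\ge9Mk$. After any one parent is set aside, at least $8k+1$ of the others have a common number $m$ of states. Select $8k$ of these, and let $\nu$ be their common value of $\operatorname{Var}\xi_i$.

Define unnormalized base weights $\omega^0$ with a parameter $\lambda\in(0,1)$:

- The selected parents $1,\dots,2k$ form the pairs $(2j-1,2j)$ and have weight 1.
- The other $6k$ selected parents form the *reserve*. Of these, $\lfloor\lambda k\rfloor$ have weight 2 and the rest have weight 1.
- All unselected parents have weight 0.

Consider any $\omega\ge0$ with $\|\omega-\omega^0\|_1=O(1)$, and put $W=\sum_i\omega_i$ and $w=\omega/W$. Then

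$$
WV=\rho+O(1/k),\qquad \rho=\nu\,\frac{8+3\lambda}{8+\lambda}.
$$

By Lemma 5,

$$
W(w\cdot y-\tau_{ab})=\omega\cdot(y-t_{ab}\mathbf 1)-\kappa(t_{ab})\rho+O(1/k), \tag{7}
$$

where the last two terms vanish if $t_{ab}=0$.

For every scenario, $\omega^0\cdot(y-t_{ab}\mathbf 1)$ belongs to the lattice $\Lambda=\mathbb Z/(2\cdot M!)$. Since $\rho$ is strictly increasing in $\lambda$ and $\kappa$ vanishes only at zero, $\lambda$ can be fixed so that $\kappa(t_{ab})\rho\notin\Lambda$ whenever $t_{ab}\ne0$. Then fix $\theta\in(0,1/(4\cdot M!))$ such that

$$
|\omega^0\cdot(y-t_{ab}\mathbf 1)-\kappa(t_{ab})\rho|\ge3\theta\qquad\text{for all } y \text{ and all } t_{ab}\ne0. \tag{8}
$$

Neither $\lambda$ nor $\theta$ depends on $k$. Thus, the truncation keeps every scenario away from every noncentral threshold.

### 5.2. Proof of Theorem 1(ii)

If some parent has an even number of states, set it aside as parent 0 and give it the weight $\theta$. For $u\in\{-1,1\}^k$, give pair $j$ the weights $1+Ku_j/k$ and $1-Ku_j/k$. The constant $K$ is fixed below. All other weights are as in $\omega^0$. Apart from its error term, the right side of (7) is the sum of a term $L_{ab}(y)$ that does not depend on $u$ and

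$$
S_u(y)=\frac Kk\sum_{j=1}^ku_j(y_{2j-1}-y_{2j}).
$$

*Default answers.* If $t_{ab}\ne0$, then (8) gives $|L_{ab}(y)|\ge2\theta$. If $t_{ab}=0$ and parent 0 exists, then $L_{ab}(y)=\omega^0\cdot y+\theta y_0$. Here $\omega^0\cdot y\in\Lambda$ and $\frac1{2M}\le|y_0|\le\frac12$, so $|L_{ab}(y)|\ge\theta/(2M)$.

For fixed $y$, Hoeffding's inequality gives $|S_u(y)|<\theta/(2M)$ for all but a fraction $2e^{-ck}$ of the indices. For those indices, each comparison just considered has the sign of $L_{ab}(y)$. If parent 0 exists, this fixes the full ranking.

If parent 0 does not exist, then $r=1$ and $q$ is odd, as the setting is not balanced. All the numbers $t_{a,a+1}=(2a-q)/(2q)$ are then nonzero. The thresholds $\tau_{a,a+1}$ increase with $a$, so the comparisons of adjacent states determine the mode. Condition (a) of Lemma 6 holds in both cases.

*A distinguishing scenario.* Let $a=\lceil q/2\rceil$ and $t=t_{a,a+1}\in[0,\frac16]$. Fix $K=8+2|\kappa(t)|\rho$. Let $y^*=(m-1)/(2m)\ge\frac14$ be the highest midpoint. Given $u$, put pair $j$ in the states $(u_jy^*,-u_jy^*)$. The pairs then contribute zero to $\omega^0\cdot y$.

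The reserve carries at least $\frac34$ of the total base weight, and $\frac34y^*>\frac16$. Raising one reserve parent by one state changes $\omega^0\cdot y$ by at most 1. Hence, the reserve can be set so that $|\omega^0\cdot(y-t\mathbf 1)|\le1$. The remaining parents are set arbitrarily.

Now $S_u(y)\ge K/2$ and $S_{-u}(y)\le-K/2$. Therefore, $W(w\cdot y-\tau_{a,a+1})$ is at least $1$ in table $u$ and at most $-1$ in table $-u$. Apply Lemma 5 and the ordering of the adjacent thresholds. In table $u$, every state up to $a$ is less probable than $a+1$ by at least $c/k$. In table $-u$, every state above $a$ is less probable than $a$ by at least $c/k$. For $\varepsilon<c/k$, no state is an $\varepsilon$-correct mode in both tables.

Lemma 6 with $k=\lfloor c\min\{n,1/\varepsilon\}\rfloor$ completes the proof. ∎

### 5.3. Proof of the lower bound in Theorem 1(i)

Call two weight vectors *opposed* if $w\cdot y>C\varepsilon$ and $w'\cdot y<-C\varepsilon$ in some scenario, for a sufficiently large $C$. Suppose that both have small $V$. By Lemma 5, every noncentral state is then less probable than its mirror by more than $\varepsilon$ in one of the two rows. In a balanced setting, every list has a first noncentral state. Hence, no output is correct for two opposed vectors.

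*The term $\varepsilon^{-c}$.* The construction combines lexicographic weights with one additional element, as in [8]. Take a further parent 0 with $m=2h+1$ states, and write $y_i=v_i/m$ for it and for the selected parents. Put $B=h+1$ and $T=\sum_{j=1}^kB^{2j-2}$. Define

$$
f_0=T+\frac1{2h},\qquad f_{2j-1}=B^{2j-2},\qquad f_{2j}=B^{2j-1}+\frac{2u_j}k\qquad(1\le j\le k),
$$

with $f_i=0$ elsewhere. Let $\omega=\omega^0+\frac{\theta}{5}B^{-2k}f$, so that $\|\omega-\omega^0\|_1\le\theta$.

By (7) and (8), the comparisons with $t_{ab}\ne0$ do not depend on $u$. Neither do the others if $\omega^0\cdot y\ne0$. If $\omega^0\cdot y=0$, they have the sign of

$$
f\cdot v=\Big[v_0\Big(T+\frac1{2h}\Big)+\sum_{i=1}^{2k}B^{i-1}v_i\Big]+\frac2k\sum_{j=1}^ku_jv_{2j}.
$$

If $v_0=\dots=v_{2k}=0$, this is zero for every $u$. Otherwise, the bracket has absolute value at least $1/(2h)$. Indeed, for $v_0\ne0$ its distance from $\mathbb Z$ is $|v_0|/(2h)$. For $v_0=0$, its highest nonzero term dominates, because $h\sum_{i<j}B^{i-1}=B^{j-1}-1$. Hoeffding's inequality now gives condition (a) of Lemma 6.

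For condition (b), exchange $u$ and $-u$ if necessary so that $J=\{j:u_j=1\}$ has at least $k/2$ elements. Put $v_0=-1$. Give pair $j$ the values $(-h,1)$ if $j\in J$ and $(1,0)$ otherwise. Either choice contributes $B^{2j-2}$ to the bracket. The coordinates of the pairs have a sum of absolute value at most $hk$, so the reserve can be set to make $\omega^0\cdot y=0$.

In table $\pm u$, one then has $f\cdot v=-1/(2h)\pm2|J|/k$. Thus, $w\cdot y\ge e^{-Ck}$ in table $u$ and $w\cdot y\le-e^{-Ck}$ in table $-u$. With $k=\lfloor c\log(1/\varepsilon)\rfloor$, the two weight vectors are opposed. Lemma 6 gives $Q\ge\varepsilon^{-c_0}$ for a constant $c_0\in(0,1)$.

*The term $n\log(1/\varepsilon)$.* Now let $k=\lfloor n/2\rfloor$. For $u\in[-1,1]^k$, give pair $j$ the weights $(1\pm u_j)/n$, and give a possible remaining parent the weight $1/n$. Put $D=K\max\{\varepsilon,1/n\}$, and take a maximal family of these vectors with mutual $\ell_1$-distances at least $D$. If the constant $K$ is large, Lemma 4 shows that its members are pairwise opposed.

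The $\ell_1$-balls of radius $Dn/2$ around the corresponding points $u$ cover $[-1,1]^k$. Therefore, the family has at least $2^kk!/(Dn)^k\ge(5D)^{-k}$ members. With its random choices fixed, a procedure has at most $(M!)^Q$ outputs, each correct for at most one member. Hence $(M!)^Q\ge\frac23(5D)^{-k}$, and

$$
Q\ge cn\log\min\{n,1/\varepsilon\}.
$$

For $n\ge\varepsilon^{-c_0/2}$, this is at least $cn\log(1/\varepsilon)$. For smaller $n$, one has $n\log(1/\varepsilon)\le\varepsilon^{-c_0}\le Q$. The proof of Theorem 1 is complete. ∎

## 6. Number of questions needed with WMIN, WMAX, and MIXMINMAX

In this section, all nodes have $m\ge2$ states. MIXMINMAX is symmetric in the parents, so a row depends only on the number of parents in each state. Hence, $Q\le(n+1)^{m-1}$. For WMIN and WMAX, even full rankings on an odd-point scale do not give a polynomial bound.

**Theorem 2.** *Let the weight expression be WMIN or WMAX. For every $m$ and $s$, there is a countable set of exceptional values of $\sigma$ outside which the following holds. For every $r$, all sufficiently large $n$, and $\varepsilon\le c/n$, one has $Q\ge e^{cn}$, even if only the modes have to be predicted.*

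The proof follows a lemma that specifies the exceptional values. Put $\nu=\operatorname{Var}\xi_1$, $t_0=t_{12}=-\frac12+\frac1m$, and now $\Lambda=\mathbb Z/(2m)$. The numbers

$$
e_j=E\min_{i\le j}\Big(\xi_i+\frac1{2m}\Big),
$$

defined with independent copies of $\xi_1$, decrease from $e_1=1/(2m)$ to $e_\infty=0$. Thus, the set

$$
\mathcal R=\Big\{\frac i{2m}-e_j:\ i=3,\dots,2m,\ \ j=1,2,\dots,\infty\Big\}
$$

is countable and compact, and its elements are at least $1/m$. For an integer $N\ge1$, let $\beta_N=N/2-m\nu\kappa(t_0)$.

**Lemma 7.** *For all but countably many $\sigma$, one has $\beta_N\rho+\nu\kappa(t_{ab})\notin\Lambda$ for all $N\ge1$, all $\rho\in\mathcal R$, and all $t_{ab}>t_0$.*

*Proof.* The quantity equals $N\rho/2-\nu H(\sigma)$, where $H(\sigma)=m\rho\,\kappa(t_0)-\kappa(t_{ab})$ is real analytic on $(0,\infty)$. By (2), $\sigma^2\kappa(t)\to-t$ as $\sigma\to\infty$. Since $m\rho\ge1$ and $t_0\le0$,

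$$
\sigma^2H(\sigma)\to t_{ab}-m\rho\,t_0\ge t_{ab}-t_0>0 .
$$

Therefore, $H$ is not constant, and it takes each value at most countably often. There are only countably many choices of $N$, $\rho$, $t_{ab}$, and a lattice point. ∎

**Proof of Theorem 2.** Reflection of the scale turns WMAX into WMIN, so only WMIN is considered. Let $\sigma$ be as in Lemma 7. Let $N$ be the least positive integer with the parity of $n$ for which $\beta_N>0$.

By compactness, one can choose $0<\beta^-<\beta_N<\beta^+$ so that the following numbers stay at a positive distance from $\Lambda$:

$$
\beta\rho+\nu\kappa(t_{ab})\qquad\text{for }\beta\in[\beta^-,\beta^+],\ \rho\in\mathcal R,\ t_{ab}>t_0, \tag{9}
$$

$$
\beta^+\rho+\nu\kappa(t_{ab})\qquad\text{for }\rho\in\{\tfrac1{2m},\tfrac1m\}\text{ and all }a<b. \tag{10}
$$

The second requirement excludes only a discrete set of values of $\beta^+$.

For $u\in\{-1,1\}^n$, put $\alpha_i=\beta^\pm/n$ according as $u_i=\pm1$. Then $\mu=\bar z-\Delta/n$, where $\Delta=\max_i n\alpha_i(\bar z-z_i)$ satisfies

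$$
\beta^-(\bar z-\min_iz_i)\le\Delta\le\beta^+(\bar z-\min_iz_i). \tag{11}
$$

*Expansion.* Fix a scenario $y$ with mean $\bar y$ and states $a<b$. Write $t=t_{ab}$ and $F=F_{ab}$. Taylor's formula gives

$$
P_b(y)-P_a(y)=E\,F(\bar z)-\frac1nE[F'(\bar z)\Delta]+O(n^{-2}).
$$

The first term is the WMEAN difference for equal weights, with $V=\nu/n$. By Lemma 5, there is a constant $K\ge N$ such that the sign of the sum is independent of $u$ whenever $n|\bar y-t|>K$.

Suppose that $n|\bar y-t|\le K$. Then $E|\bar z-t|=O(n^{-1/2})$, and (5) and (6) give

$$
\frac{n\,(P_b(y)-P_a(y))}{F'(t)}=n(\bar y-t)-\nu\kappa(t)-E\Delta+o(1), \tag{12}
$$

uniformly in $y$ and $u$. Here $n(\bar y-t)\in\Lambda$.

*Default answers.* Let $l$ be the lower endpoint of the lowest state interval occupied in $y$, and let $j$ parents occupy it. Then $E\min_iz_i=l+e_j$. Since $t-l\in\Lambda$ and $\bar y\ge l+\frac1{2m}$, one has $t-l\ge\frac1{2m}$ for large $n$. There are two cases.

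First, let $t-l\ge\frac3{2m}$. Then $t>t_0$ and $\rho=t-l-e_j\in\mathcal R$. By (11), $E\Delta$ lies within $o(1)$ of $[\beta^-\rho,\beta^+\rho]$. By (9), the sign of (12) is independent of $u$.

Second, let $t-l\in\{\frac1{2m},\frac1m\}$. The inequality $\bar y\ge l+\frac3{2m}-\frac j{mn}$ gives $j\ge n/2-Km\ge n/3$. For all but a fraction $2e^{-cn}$ of the indices $u$, at least $n/8$ of these $j$ parents have $u_i=1$. For those indices,

$$
\beta^+(\bar y-l-e_{\lceil n/8\rceil})\le E\Delta\le\beta^+(\bar y-l), \tag{13}
$$

so $E\Delta=\beta^+(t-l)+o(1)$. By (10), the sign of (12) is the same for all of them.

A union bound over the pairs $a<b$ gives condition (a) of Lemma 6 with $k=n$.

*A distinguishing scenario.* Exchange $u$ and $-u$ if necessary so that $u$ has at least $n/2$ negative entries. Put $(n-N)/2$ of the corresponding parents in state 1 and all other parents in state 2. Then

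$$
n(\bar y-t_0)=\frac N{2m}=\nu\kappa(t_0)+\frac{\beta_N}m .
$$

In table $-u$, (13) gives $E\Delta=\beta^+/m+o(1)$. In table $u$, one has $\Delta\le\beta^-(\bar z+\frac12)+\beta^+|\bar z-t_0|$, whence $E\Delta\le\beta^-/m+o(1)$. By (12), $P_2(y)-P_1(y)$ is at least $c/n$ in table $u$ and at most $-c/n$ in table $-u$.

For $b\ge3$, the difference $P_2(y)-P_b(y)$ tends to $-F_{2b}(t_0)>0$ in both tables. Thus, after decreasing $c$, no state is an $\varepsilon$-correct mode in both tables when $\varepsilon\le c/n$. Lemma 6 completes the proof. ∎

## 7. Conclusion

This paper classified when a whole RNM table can be elicited qualitatively with a number of questions polynomial in $n$ and $1/\varepsilon$. On a common scale, this is possible for WMEAN exactly when the scale has an odd number of points and at least the mode pair is asked. It is always possible for MIXMINMAX. Outside a countable set of variances, it is never possible for WMIN or WMAX. For WMEAN, the results give a mathematical reason to use scales with a neutral state and to ask for the second most probable state along with the mode.

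The bounds concern the worst case, and their constants have not been optimized for the small numbers of parents common in applications. The upper bound also assumes that the expert answers without error, whereas the lower bounds hold even for such an expert. Future work could determine the best exponent of $1/\varepsilon$ in Theorem 1(i), remove condition (3) and the exceptional variances, and allow erroneous answers.
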